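# The Critical Load of Max-Plus Systems with Headway-Dependent Holding Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Max-Plus systems in which each event is delayed by a fraction (the load) of the time since its previous occurrence (the headway). The timing matrices have nonnegative entries on the diagonal and on the arcs of a fixed strongly connected graph. For loads that vary arbitrarily in $[0,\rho]$, over both stations and time, we find the exact value of $\rho$ at which stability is lost. This critical load depends only on the graph, through the ways in which its walks split into shortest paths. For diameter $D$ it lies between $1/(D+1)$ and $(2+o(1))\ln D/D$. For symmetric graphs the upper bound is $(1+o(1))\ln D/D$, and all three bounds are attained. A Max-Product Lyapunov inequality, which can be checked in polynomial time, determines the critical load within a factor of three, whereas deciding stability exactly on directed graphs is PSPACE-hard. For a common load with Markovian jumps, we give a necessary and sufficient condition for bounded mean headways in all networks of a given diameter.

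## 1. Introduction

Max-Plus systems describe the timing of events that wait for each other, and are a standard model for railway networks and production lines (Baccelli et al., 1992; Heidergott et al., 2006). In these applications the holding times often depend on the timing itself. For example, a train that follows a long gap finds more passengers and stays longer at the platform. Kordonis et al. (2017, Section 6.1) model this effect by adding a multiple of the last cycle length to each Max-Plus equation. They consider two stations, assume a coefficient smaller than $1/2$ in absolute value, and analyze an example with a negative coefficient. We call the coefficient the *load* and the cycle length the *headway*.

In this work, we ask how much load a general network can carry before its headways become unbounded. A negative load gives a monotone map, to which nonlinear Perron–Frobenius theory applies (Gaubert and Gunawardena, 2004). Boarding gives a positive load. The map is then neither monotone nor nonexpansive.

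Loads that vary arbitrarily in $[0,\rho]$ are considered first, under Assumption 1 below. The critical value of $\rho$ is characterized exactly, and it does not depend on the travel times (Proposition 1). Sharp bounds in terms of the diameter follow (Proposition 2). They show that closing a long two-way line of $n$ stations into a ring *divides* the critical load by about $\frac12\ln n$, although it halves the diameter. The critical load is then approximated within a factor of three by a Max-Product Lyapunov inequality, and the exact decision problem is shown to be PSPACE-hard (Propositions 3 and 4). Finally, for a common Markovian load, the one-way ring is shown to be the worst network of its diameter (Proposition 5).

These results relate to the literature on bunching. Newell and Potts (1964) showed that boarding destabilizes a regular bus timetable, and Van Breusegem et al. (1991) studied the same effect on metro lines. The closest Max-Plus works are Farhi et al. (2016) and Schanzenbächer et al. (2018). They consider a metro line and obtain stability through control laws that restore monotonicity. The present work concerns uncontrolled networks of arbitrary shape, and asks for bounded rather than regular headways. On a one-way ring, our threshold is the familiar total-load condition for a polling system (Takagi, 1986). We know of no earlier determination of the threshold for general networks.

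The system can also be viewed as an over-relaxed value iteration, a method studied for discounted problems by, e.g., Goyal and Grand-Clément (2023). Here there is no discount. With zero loads and travel times the system is the max-consensus algorithm, which terminates in $D$ steps (Nejad et al., 2009).

The proofs use this propagation property and the critical paths of Max-Plus theory. They also use a Vitali-type covering argument and the usual moment recursions for Markovian jump linear systems (Costa et al., 2005).

### 1.1. Background

The Max-Plus and Max-Product multiplications are
$$(A\boxplus x)_i=\max_j\,(A_{ij}+x^j),\qquad (H\boxtimes z)_i=\max_j H_{ij}z^j .$$
For a nonnegative square matrix $H$, a step from $j$ to $i$ has weight $H_{ij}$. The weight of a path is the product of the weights of its steps. The following are equivalent:

- (a) The system $z_{k+1}=H\boxtimes z_k$ is exponentially stable.
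- (b) There is a positive vector $p$ with $H^T\boxtimes p<p$.
- (c) Every cycle of $H$ has weight less than 1.

The equivalence of (a) and (b) is Proposition 1 of Kordonis et al. (2017). That of (a) and (c) is classical (Baccelli et al., 1992). Under (b), every path has weight at most $\max p/\min p$. For rational $H$, condition (c) can be checked in polynomial time from the diagonals of the Max-Product powers of $H$, up to its dimension.

### 1.2. Notation

Vector inequalities are componentwise, $\|\cdot\|$ is the infinity norm, and $\operatorname{sp}(x)=\max_i x^i-\min_i x^i$.

Let $G$ be a strongly connected directed graph without loops. Its $n\ge2$ vertices are called stations. The least number of arcs from $j$ to $i$ is $d(j,i)$, and $D=\max d(j,i)$ is the diameter. The graph is *symmetric* if the reverse of every arc is an arc.

A *walk* of length $k$ is a sequence $w=(v_0,\dots,v_k)$ with arcs $v_{t-1}\to v_t$. A *lazy walk* may also have $v_{t-1}=v_t$. We write $w[s,t]=(v_s,\dots,v_t)$, and call it a *geodesic* if $d(v_s,v_t)=t-s$. The least $s\le t$ for which $w[s,t]$ is a geodesic is denoted by $\sigma(t)$. Then $w[s,t]$ is a geodesic exactly when $\sigma(t)\le s\le t$, and $t-\sigma(t)\le D$.

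For $\rho\in(0,1)$ we put
$$\omega=\frac1{1-\rho},\qquad \varepsilon=\frac{\rho}{1-\rho}=\omega-1 .$$

### 1.3. Problem Formulation

The systems considered have the form
$$x^i_{k+1}=\big(A(y_k)\boxplus x_k\big)_i+r^i_k\,(x^i_{k+1}-x^i_k),\qquad x_0\in\mathbb R^n. \tag{1}$$
Here $x^i_k$ is the time of the $k$-th departure from station $i$, the load is $r^i_k\in[0,1)$, and $y_k\in\{1,\dots,M\}$ is the mode. The following is assumed throughout.

**Assumption 1.** There is $\alpha\ge0$ such that, for every mode $y$, $A_{ij}(y)\in[0,\alpha]$ if $i=j$ or $j\to i$ is an arc of $G$. All other entries are $-\infty$.

With $\hat x_k=A(y_k)\boxplus x_k$, equation (1) becomes
$$x^i_{k+1}=\hat x^i_k+\frac{r^i_k}{1-r^i_k}\,(\hat x^i_k-x^i_k). \tag{2}$$
Thus $x_{k+1}\ge\hat x_k\ge x_k$, and by induction
$$x^i_t\ge x^j_s\quad\text{whenever } d(j,i)\le t-s. \tag{3}$$

**Definition 1.** System (1) is *$\rho$-stable* if there are constants $a>1$ and $L,K>0$ such that
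$$\|x_{k+1}-x_k\|\le L\operatorname{sp}(x_0)/a^k+K$$
for all $k$, all initial conditions, all mode sequences and all loads $r^i_k\in[0,\rho]$.

This notion also covers nonlinear holding times $f_i(z)$ of the headway $z\ge0$, provided that $0\le f_i(z)\le\rho z$.

## 2. Systems with Arbitrarily Varying Loads

In this section, $\rho$-stability is characterized through the following quantity.

**Definition 2.** The *gain* of a lazy walk $w$ of length $k$ is
$$Z(w)=\sum\varepsilon^m,$$
where the sum is over all $m$ and all $0=t_0<\dots<t_m=k$ such that every $w[t_{l-1},t_l]$ is a geodesic. Furthermore,
$$\Lambda(\rho)=\limsup_{k\to\infty}\Big(\max_{w\text{ of length }k}Z(w)\Big)^{1/k}.$$

A walk of length zero has gain 1. A lazy walk with $v_{t-1}=v_t$ for some $t$ has gain 0. Separating the last piece gives, for $q<t$,
$$Z(w[q,t])=\varepsilon\sum_{s=\max(q,\sigma(t))}^{t-1}Z(w[q,s]). \tag{4}$$

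**Lemma 1.** The gain has the following properties.

- (i) A geodesic of length $k\ge1$ has gain $\varepsilon\omega^{k-1}=\rho\omega^k$.
- (ii) If $w$ has length $k$ and $0<t<k$, then $Z(w)\ge Z(w[0,t])\,Z(w[t,k])$. Equality holds if $w[t-1,t+1]$ is not a geodesic.
- (iii) $\Lambda$ is a continuous, strictly increasing map of $(0,1)$ onto $(0,\infty)$.
- (iv) If $\Lambda(\rho)>1$, some closed walk has gain greater than 1.

*Proof:* In (i), every set of interior cuts is allowed. The right side of (ii) counts the decompositions with a cut at $t$, and this cut is forced when $w[t-1,t+1]$ is not a geodesic.

For (iii), note that $\varepsilon\le\Lambda\le\omega$. Every term of a gain has $k/D\le m\le k$. Hence multiplying $\varepsilon$ by $\kappa>1$ multiplies $\Lambda$ by a factor between $\kappa^{1/D}$ and $\kappa$.

For (iv), take a walk with gain greater than $\max(1,1/\varepsilon)$. If it is not closed, close it with a geodesic and use (i) and (ii). $\square$

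The *critical load* $\rho_c=\rho_c(G)$ is the unique solution of $\Lambda(\rho)=1$. The next two lemmas show that gains bound the headways, and that every gain can be realized.

**Lemma 2.** Consider a trajectory of (1) with loads in $[0,\rho]$. For every station $i$ and every $k\ge1$, there is a lazy walk $w$ of length $k$ such that
$$x^i_k-x^i_{k-1}\le\sum_{t=\sigma(k)}^{k}\Big[\operatorname{sp}(x_0)\,Z(w[0,t])+\omega\alpha\sum_{q=1}^tZ(w[q,t])\Big].$$

*Proof:* Set $v_k=i$. Going backwards, let $v_{t-1}$ attain the maximum that defines $\hat x^{v_t}_{t-1}$. Put $S_t=x^{v_t}_t$, $S_{-1}=\min_jx^j_0$ and $h_t=S_t-S_{t-1}$. For $t\ge1$,
$$x^{v_t}_{t-1}\ge S_{\sigma(t)-1}. \tag{5}$$
This is clear if $\sigma(t)=0$. Otherwise $w[\sigma(t)-1,t]$ is not a geodesic, so $d(v_{\sigma(t)-1},v_t)\le t-\sigma(t)$ and (3) applies.

Since $\hat x^{v_t}_{t-1}\le S_{t-1}+\alpha$, relations (2) and (5) give
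$$h_t\le\omega\alpha+\varepsilon\,(S_{t-1}-S_{\sigma(t)-1})=\omega\alpha+\varepsilon\sum_{s=\sigma(t)}^{t-1}h_s .$$
Also $h_0\le\operatorname{sp}(x_0)$. By (4) and induction, $h_t$ is at most the bracketed expression in the statement. Finally, (5) gives
$$x^i_k-x^i_{k-1}\le S_k-S_{\sigma(k)-1}=\sum_{t=\sigma(k)}^kh_t.\qquad\square$$

Define the *lag* of station $i$ by $\psi_i(x)=x^i-\max_{j\ne i}x^j$. Every station has an outgoing arc, so (3) implies
$$\|x_{k+1}-x_k\|\ge\psi_i(x_k). \tag{6}$$

**Lemma 3.** Let $w$ be a walk of length $k$. For $0\le t<k$, let $r^i_t=\rho$ if $i=v_{t+1}$, and $r^i_t=0$ otherwise. If $\psi_{v_0}(x_0)\ge0$, then for every mode sequence
$$\psi_{v_k}(x_k)\ge Z(w)\,\psi_{v_0}(x_0)-C_k,$$
where $C_k\ge 0$ depends only on $k$, $\rho$ and $\alpha$.

*Proof:* Suppose first that all finite entries of the matrices are zero. Put $S_t=x^{v_t}_t$, $S_{-1}=\max_{j\ne v_0}x^j_0$ and $h_t=S_t-S_{t-1}$. An unloaded station takes the maximum of its own value and those of its predecessors. By induction,
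$$S_t\ge S_{t-1}\ge x^j_t\quad\text{for all } j\ne v_t. \tag{7}$$

*Claim:* If $0\le s\le t\le k$ and $x^j_t>S_{s-1}$, then $d(v_s,j)\le t-s$.

For $t=s$ this follows from (7). For $t>s$ it is clear if $j=v_t$. Any other station is unloaded. It has therefore copied a value greater than $S_{s-1}$ from itself or from a predecessor, and induction on $t$ proves the claim.

For $t\ge1$, take $s=\sigma(t)\le t-1$. Since $d(v_s,v_t)=t-s$, the claim at time $t-1$ gives $x^{v_t}_{t-1}\le S_{\sigma(t)-1}$. Hence
$$h_t=\varepsilon\,(S_{t-1}-x^{v_t}_{t-1})\ge\varepsilon\sum_{s=\sigma(t)}^{t-1}h_s .$$
By (4) and (7), $\psi_{v_k}(x_k)\ge h_k\ge Z(w)h_0=Z(w)\psi_{v_0}(x_0)$.

For general matrices, the map (2) differs by at most $\omega\alpha$ from the map with zero entries. The latter has Lipschitz constant at most $1+2\varepsilon$. Thus $C_k=2\omega\alpha\sum_{t=0}^{k-1}(1+2\varepsilon)^t$ suffices. $\square$

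**Proposition 1.** System (1) is $\rho$-stable if and only if $\rho<\rho_c(G)$.

If $\rho>\rho_c(G)$, there are periodic loads with values in $\{0,\rho\}$, and a nonempty open set of initial conditions, such that for every mode sequence
$$\limsup_{k\to\infty}\|x_{k+1}-x_k\|^{1/k}>1 .$$

*Proof:* If $\rho<\rho_c$, there are $a>1$ and $L_0$ such that every lazy walk of length $k$ has gain at most $L_0/a^k$. Lemma 2 gives
$$\|x_k-x_{k-1}\|\le(D+1)L_0\Big[a^{D-k}\operatorname{sp}(x_0)+\frac{\omega\alpha a}{a-1}\Big].$$

Conversely, let the system be $\rho$-stable and let $w$ be a walk of length $k$. Take $x_0^{v_0}=N$ and all other components zero. Lemma 3 and (6) give
$$Z(w)N-C_k\le LN/a^k+K.$$
Letting $N\to\infty$ yields $Z(w)\le L/a^k$, so $\Lambda(\rho)<1$.

If $\rho>\rho_c$, take a closed walk of length $k$ with gain $Z>1$, and repeat the loads of Lemma 3 periodically. Put $C=C_k/(Z-1)$. Whenever $\psi_{v_0}(x_0)>C$, induction gives
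$$\psi_{v_0}(x_{mk})-C\ge Z^m\big(\psi_{v_0}(x_0)-C\big). \tag{8}$$
The conclusion follows from (6). $\square$

## 3. The Critical Load and the Diameter

We now determine the extreme values of $\rho_c$ for a given diameter. An infinite walk is called *diametral* if all its subwalks of length $D$ are geodesics. Let $\beta_D$ and $\beta'_D$ be the unique solutions in $(0,1)$ of
$$\beta_D=(1-\beta_D)^D,\qquad(\beta'_D)^2=(1-\beta'_D)^{D+1}.$$
Taking logarithms shows that $\beta_D\sim\ln D/D$ and $\beta'_D\sim2\ln D/D$.

Let $G_D$ be the graph on $\{0,\dots,D\}$ with ascending arcs $i\to i+1$ and all descending arcs $j\to i$, $j>i$. Its diameter is $D$.

**Proposition 2.** Let $G$ have diameter $D$.

- (i) $\rho_c\ge1/(D+1)$, with equality if and only if $G$ has a diametral walk.
- (ii) If $G$ is symmetric, then $\rho_c\le\beta_D$, with equality for every tree.
- (iii) In general $\rho_c\le\beta'_D$, with equality for $G_D$.

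*Proof:* (i) Let $\rho=1/(D+1)$, so that $\varepsilon=1/D$. For a walk $w$, put $z_t=Z(w[0,t])$, with $z_t=0$ for $t<0$. By (4),
$$z_t\le(z_{t-1}+\dots+z_{t-D})/D\qquad(t\ge1). \tag{9}$$
Hence $\mu_t=\max(z_{t-D+1},\dots,z_t)$ is nonincreasing for $t\ge0$. Since $\mu_0=1$, we get $\Lambda\le1$.

On a diametral walk, (9) is an equality for $t\ge D$. Thus $z_t\ge\min(z_0,\dots,z_{D-1})>0$, and $\Lambda=1$.

Suppose there is no diametral walk. By König's lemma, there is $T$ such that every walk of length $T$ contains a non-geodesic subwalk of length $D$. If $w[t-D,t]$ is such a subwalk, the sum (4) for $z_t$ has at most $D-1$ terms. Therefore $z_t\le(1-1/D)\mu_{t-1}$. This term occurs on the right side of (9) at each of the next $D-1$ steps, so
$$\mu_{t+D-1}\le(1-D^{-2})\,\mu_{t-1}.$$
Such a contraction occurs within every $T+D$ steps of every walk. Hence $\Lambda<1$.

(ii) Let $\rho=\beta_D$. By Lemma 1(i), every geodesic has gain at most 1, and those of length $D$ have gain 1. Going back and forth along one of the latter gives arbitrarily long walks with gain at least 1. Thus $\Lambda\ge1$.

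In a tree, split a walk at all times with $v_{t-1}=v_{t+1}$. The pieces are geodesics, and the gain is the product of their gains by Lemma 1(ii). Thus $\Lambda\le1$.

(iii) Let $\rho=\beta'_D$, so that $\varepsilon^2\omega^{D-1}=1$ and $\varepsilon\le1$. A geodesic of length $D$ has gain $1/\varepsilon$, and a return geodesic has gain at least $\varepsilon$. Repeating this closed walk gives $\Lambda\ge1$.

In $G_D$, no geodesic of length two contains a descending arc. The gain of a walk is therefore a product, with a factor $\varepsilon$ for each descending arc and a factor at most $1/\varepsilon$ for each maximal ascending run. Every run except possibly the last is followed by a descending arc. Thus all gains are at most $1/\varepsilon$, and $\Lambda\le1$. $\square$

**Remark 1.** Complete graphs, one-way rings and two-way rings have diametral walks. So do hypercubes, where the coordinates are flipped in cyclic order. For all of these, $\rho_c=1/(D+1)$.

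## 4. Max-Product Lyapunov Functions

The definition of $\rho_c$ involves walks of every length. In this section it is compared with a single Max-Product system of dimension $n^2$.

### 4.1. A Test within a Factor of Three

The matrix $H(\rho)$ is indexed by ordered pairs of stations, not necessarily distinct. A step from $(i,j)$ to $(i',j')$ is allowed if
$$j\ne i'\quad\text{and}\quad d(i,j')=d(i,j)+d(j,i')+d(i',j'). \tag{10}$$
Its weight is
$$H(\rho)_{(i',j'),(i,j)}=\omega^{d(j,j')}\big(1-\omega^{-1-d(i',j')}\big).$$
All other entries are zero. We say that *the test holds at $\rho$* if $H(\rho)^T\boxtimes p<p$ for some positive vector $p$. For rational $\rho$, this can be checked in polynomial time.

**Proposition 3.**

- (i) If (1) is $\rho$-stable, the test holds at $\rho$.
- (ii) If the test holds at $\rho'=1-(1-\rho)^3$, then (1) is $\rho$-stable.

Consequently, the supremum $\rho_H$ of the loads at which the test holds satisfies $\rho_H/3\le\rho_c\le\rho_H$.

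The following covering lemma will be used. Intervals consist of integers, and $|I|$ is the number of elements of $I$.

**Lemma 4.** Let $\mathcal I$ be a finite family of nonempty finite intervals. There are $I_1,\dots,I_m\in\mathcal I$ and disjoint intervals $B_1<\dots<B_m$ such that:

- (i) $B_l\subset I_l$ and $|B_l|\ge|I_l|/3$.
- (ii) Every member of $\mathcal I$ contains some $B_l$.
- (iii) $I_l\cap I_{l'}=\emptyset$ whenever $l'\ge l+3$.

*Proof:* Split each $I$ into a left margin, a core of size $b=\lceil|I|/3\rceil$, and a right margin. The margin sizes are $(b-1,b-1)$, $(b-1,b)$ or $(b,b)$, according as $|I|$ is $3b-2$, $3b-1$ or $3b$.

Examine the intervals by increasing size, and those of equal size from right to left. Select an interval if it contains no core of a previously selected one. The selected intervals and their cores satisfy (i) and (ii).

Let $I$ be selected before $I'$, with cores $B,B'$ of sizes $b\le b'$. Since $B\not\subset I'$, the set $B\cap I'$ consists of at most $b-1$ points at one end of $I'$. Hence $B\cap B'=\emptyset$.

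Suppose that $B'\subset I$. Then $b'=b$ and $B'$ is a whole margin of $I$, so $|I|\ge3b-1$. The cores are adjacent and $B\not\subset I'$, so $|I'|\le3b-1$. Both sizes therefore equal $3b-1$, and $B'$ is the right margin of $I$. But then $I'$ would have been examined first, a contradiction.

Thus no selected interval contains the core of another. Number the cores from left to right. Then $I_l$ ends before $\max B_{l+1}$, and $I_{l'}$ starts after $\min B_{l'-1}$. This gives (iii). $\square$

*Proof of Proposition 3:* Consider a walk $w$ of length $k\ge1$. Call $\{s+1,\dots,t-1\}$ an *obstacle* if $w[s,t]$ is not a geodesic. Obstacles are nonempty, since every arc is a geodesic.

Let the random set $X$ contain each element of $\{1,\dots,k-1\}$ independently with probability $\rho$. Cutting $w$ at $X$ produces geodesics exactly when $X$ meets every obstacle. Denote the probability of this event by $P_w$. A given set of $m-1$ cuts has probability $\varepsilon^{m-1}\omega^{1-k}$, so
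$$Z(w)=\rho\,\omega^kP_w. \tag{11}$$

(i) If the test fails, $H(\rho)$ has a cycle of weight at least 1. It therefore has arbitrarily long paths $(i_0,j_0),\dots,(i_m,j_m)$ of weight at least 1. Join $j_0,i_1,j_1,\dots,i_m,j_m$ by geodesics. By (10), the resulting walk $w$ has length $k=\sum_ld(j_{l-1},j_l)\ge m$.

Let $B_0=\{0\}$, and let $B_l$ be the time interval of the part from $i_l$ to $j_l$. These intervals are disjoint, and any two consecutive ones span a geodesic. If $X$ meets $B_1,\dots,B_{m-1}$, it therefore cuts $w$ into geodesics. By (11),
$$Z(w)\ge\rho\,\omega^k\prod_{l=1}^{m}\big(1-\omega^{-|B_l|}\big)\ge\rho,$$
because the middle expression is $\rho$ times the weight of the path. Hence $\Lambda(\rho)\ge1$, and the system is not $\rho$-stable.

(ii) Apply Lemma 4 to the obstacles of an arbitrary walk $w$ of length $k\ge1$. For each residue of $l$ modulo 3, the events "$X$ meets $I_l$" are independent. Multiplying the three resulting bounds on $P_w$ gives
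$$P_w^3\le\prod_{l=1}^m\big(1-\omega^{-|I_l|}\big)\le\prod_{l=1}^m\big(1-\omega^{-3|B_l|}\big). \tag{12}$$

Add $B_0=\{0\}$ and $B_{m+1}=\{k\}$. Each $w[\min B_l,\max B_{l+1}]$ is a geodesic. Otherwise its interior would be an obstacle containing none of $B_1,\dots,B_m$. Hence the pairs $(v_{\min B_l},v_{\max B_l})$ form a path of $H(\rho')$. Since $1/(1-\rho')=\omega^3$, its weight is
$$\rho'\,\omega^{3k}\prod_{l=1}^m\big(1-\omega^{-3|B_l|}\big)\ge\rho'\,\big(Z(w)/\rho\big)^3,$$
by (11) and (12).

The test bounds all path weights, so the gains are bounded and $\rho\le\rho_c$. The inequalities of the test are strict, so the same argument applies to a slightly larger load. Thus $\rho<\rho_c$.

The last assertion follows because $H(\rho)$ is nondecreasing in $\rho$ and $\rho'\le3\rho$. $\square$

### 4.2. Hardness of the Exact Problem

The next proposition shows that no polynomial-time test is exact, unless P = PSPACE.

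**Proposition 4.** Given $G$ and a rational $\rho$, it is PSPACE-hard to decide whether (1) is $\rho$-stable. This holds for $M=1$, all finite entries equal to zero, and $\rho=1/(D+1)$.

*Proof:* We use periodic satisfiability, which is PSPACE-complete (Orlin, 1981). The input is a formula $\varphi(\xi,\zeta)$ in conjunctive normal form, with $\xi,\zeta\in\{0,1\}^D$. The question is whether some infinite sequence $\xi^0,\xi^1,\dots$ satisfies $\varphi(\xi^t,\xi^{t+1})$ for all $t$. We may assume that $D\ge3$ and that there are $q\ge2$ clauses.

We construct a graph of diameter $D$ that has a diametral walk exactly when the answer is yes. Propositions 1 and 2(i) then give the result, since PSPACE is closed under complement.

*Main stations.* These are tuples $v=(\gamma,l,\xi,\zeta,f)$, where $\gamma\le q$ is a clause, $l\le D$ is a position, and $\xi,\zeta,f$ are bits. Put $\chi(v)=1$ if assigning $\xi,\zeta$ to the two variables in position $l$ makes a literal of clause $\gamma$ true, and $\chi(v)=0$ otherwise. We require $f=\chi(v)$ when $l=1$, and $f=1$ when $l=D$.

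The pairs $(\gamma,l)$, in cyclic lexicographic order, define $qD$ layers. There is an arc from $u$ to a station $v$ of the next layer if $l(v)=1$ or $f(v)=\max(f(u),\chi(v))$. Thus a passage from $l=1$ to $l=D$ verifies one clause.

Let $v$ lie exactly $D$ layers after $u$. Call $(u,v)$ *consistent* in the following two cases, and *inconsistent* otherwise:

- $\gamma(u)<q$, and $u,v$ have the same bits $\xi,\zeta$.
- $\gamma(u)=q$ and $\xi(v)=\zeta(u)$.

The answer is yes exactly when some infinite walk through main stations has all pairs $(v_t,v_{t+D})$ consistent. Indeed, each full round of such a walk checks all clauses on one assignment, and passes its $\zeta$ to the next round as $\xi$.

*Auxiliary stations.* For each main station $u$, add a private path $u\to s^u_1\to\dots\to s^u_{D-2}$. Add an arc from $s^u_{D-2}$ to every $v$ for which $(u,v)$ is inconsistent.

Add also a common path $o_1\to\dots\to o_{D-1}$. Every other station has an arc to $o_1$, and $o_{D-1}$ has an arc to every other station. Finally, add the arcs $s^u_1\to o_2$. The graph has polynomial size, and all distances are at most $D$.

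A walk between main stations that uses the common path has length at least $D$. A shorter walk between main stations either stays among them or is a single passage through a private path. Hence consistent pairs are at distance $D$, and inconsistent pairs are at distance $D-1$. Consistent pairs exist in the layers with $l=1$, so the diameter is $D$.

From each $o_l$ and each $s^u_1$, all stations are within distance $D-1$. A diametral walk therefore avoids these stations, and eventually stays among the main ones. There, being diametral is equivalent to consistency. $\square$

## 5. Loads with Markovian Jumps

We now turn to random loads. For independent on/off loads, $\rho_c$ is the threshold for the boundedness of all moments.

**Corollary 1.** Let the $r^i_k$ be independent, each equal to $\rho$ with a fixed probability in $(0,1)$ and to 0 otherwise. If $\rho<\rho_c$, all moments of $\|x_{k+1}-x_k\|$ are bounded in $k$. If $\rho>\rho_c$, all sufficiently high moments are unbounded for some initial condition.

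*Proof:* The first part follows from Proposition 1. For the second, the loads follow the periodic pattern used in (8) for $m$ periods with probability $\kappa^m$, where $\kappa>0$. By (6) and (8), the moment of order $q$ is unbounded when $\kappa Z^q>1$. $\square$

A load may also affect the whole network at once. Let $y_k$ be an irreducible Markov chain with transition matrix $c$, and let $r(y)\in[0,1)$. Put $\varepsilon(y)=r(y)/(1-r(y))$ and, with ordinary matrix products,
$$\Gamma=\operatorname{diag}(\varepsilon(1),\dots,\varepsilon(M)),\qquad Q=(c+c^2+\dots+c^D)\,\Gamma .$$
We say that the *mean headways are bounded* if $\sup_kE\|x_{k+1}-x_k\|<\infty$ for every $x_0$ and every distribution of $y_0$.

**Proposition 5.** The following are equivalent:

- (i) The spectral radius of $Q$ is less than 1.
- (ii) The mean headways are bounded for every system (1) of diameter $D$ and all random loads with $r^i_k\le r(y_k)$.
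- (iii) The mean headways are bounded for the one-way ring with $D+1$ stations, zero diagonal, unit travel times and $r^i_k=r(y_k)$.

*Proof:* (i) ⇒ (ii). Put $U_k=\max_ix^i_k$ for $k\ge0$, and $U_k=\min_ix^i_0$ for $k<0$. By (3), $x^i_k\ge U_{k-D}$. With $b=\alpha(1+\max_y\varepsilon(y))$, equation (2) gives
$$U_{k+1}-U_k\le b+\varepsilon(y_k)(U_k-U_{k-D}).$$
Hence $U_{k+1}-U_k\le\eta_k$, where $\eta_k=\operatorname{sp}(x_0)$ for $k<0$ and
$$\eta_k=b+\varepsilon(y_k)(\eta_{k-1}+\dots+\eta_{k-D})\qquad(k\ge0).$$
Every headway at step $k$ is at most $U_{k+1}-U_{k-D}\le\eta_k+\dots+\eta_{k-D}$.

Let $g_k$ be the row vector with entries $E[\eta_k1_{\{y_k=y\}}]$. Since $\eta_k$ is a function of $y_0,\dots,y_k$, the Markov property gives
$$g_k\le b\mathbf 1^T+\sum_{l=1}^Dg_{k-l}\,c^l\,\Gamma\qquad(k\ge D).$$
The vector $g=N\mathbf 1^T(I-Q)^{-1}$ satisfies $g=N\mathbf 1^T+gQ\ge N\mathbf 1^T$. Choose $N\ge b$ so large that $g$ dominates $g_0,\dots,g_{D-1}$. Induction gives $g_k\le g$ for all $k$.

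(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Number the stations modulo $D+1$, with arcs $i\to i+1$. Put $S_t=t$ for $t\le0$, and define $\eta_k=S_{k+1}-S_k$ for $k\ge0$ by
$$\eta_k=1+\varepsilon(y_k)(1+S_k-S_{k-D}).$$
Then $x^{k-l}_k=S_{k-l}$, $l=0,\dots,D$, is a trajectory. Indeed, all increments of $S$ are at least 1, so only station $k+1$ changes at step $k$. By (2), its new value is $S_{k+1}$, and its headway is at least $\eta_k$.

Start the chain from its stationary distribution $\pi>0$, and define $g_k$ as before. These vectors are bounded by (iii), and
$$g_k\ge\pi+\sum_{l=1}^Dg_{k-l}\,c^l\,\Gamma\qquad(k\ge D).$$
Their componentwise lower limit $g$ satisfies $g\ge\pi+gQ$. Thus $g>0$ and $gQ<g$, which implies (i). $\square$

Taking $M=1$ gives the answer for the constant coefficient of Kordonis et al. (2017).

**Corollary 2.** A constant common load $\rho\in[0,1)$ leaves the headways bounded in every system (1) of diameter $D$ if and only if $\rho<1/(D+1)$.

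**Remark 2.** A particular network may tolerate a common load much larger than $\rho_c$. On $G_D$, let all stations have the same load $r_k\le\rho<1/2$. Put $e^i_k=x^{i-1}_k-x^i_k$ and $e^0_k=0$. Station $i$ waits for exactly the stations $j\ge i-1$, so $|\hat x^{i-1}_k-\hat x^i_k|\le|e^{i-1}_k|+\alpha$. Hence
$$|e^i_{k+1}|\le\varepsilon|e^i_k|+\omega\big(|e^{i-1}_k|+\alpha\big).$$
Since $\varepsilon<1$, induction on $i$ shows that $\operatorname{sp}(x_k)$ is bounded. By (2), so are the headways. This holds for every $D$, whereas $\rho_c(G_D)\sim2\ln D/D$. The instability in Proposition 1 can thus require loads that differ between stations.

## 6. Numerical Examples

### 6.1. Two and Three Stations

For the two-station model of Kordonis et al. (2017), $D=1$ and $\rho_c=1/2$. The upper limit that they assume on the coefficient is therefore the critical load of that network.

For a two-way line of three stations, $\rho_c=\beta_2=(3-\sqrt5)/2\approx0.382$. Take all finite entries zero and $\rho=0.4$. Loading the second station and then the third gives
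$$(9,0,0)\to(9,15,0)\to(15,15,25).$$
Up to a shift, the last vector is the mirror image of the first, multiplied by $10/9=\rho\omega^2$. Repeating the pattern in alternate directions makes the headways grow exponentially.

### 6.2. Closing a Line into a Ring

By Proposition 2, a two-way line of $n$ stations has critical load $\beta_{n-1}$. Joining its ends gives a two-way ring with critical load $1/(\lfloor n/2\rfloor+1)$.

| $n$ | Line | Ring |
|---|---|---|
| 10 | 0.176 | 0.167 |
| 100 | 0.0337 | 0.0196 |
| 1000 | 0.00524 | 0.00200 |

The ratio is asymptotic to $\frac12\ln n$. On the line, a travelling delay must eventually reverse direction, and each reversal forces a cut in Definition 2. On the ring it can circulate without reversing.

## 7. Conclusion

Max-Plus systems with headway-dependent holding times were studied on a fixed strongly connected graph. For arbitrarily varying loads, the stability threshold was characterized by the decompositions of walks into geodesics, and its extreme values for each diameter were found. A Max-Product Lyapunov inequality locates the threshold within a factor of three, while the exact decision problem is PSPACE-hard.

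For a common constant or Markovian load, the exact condition covering all networks of a given diameter was obtained. The threshold of an individual network under a constant common load is at least $\rho_c$ and can be much larger. Its general determination remains open.
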